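\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\T}{\mathcal T}
\newcommand{\Rn}{\mathcal R_n}
\newcommand{\J}{\mathcal J}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\newcommand{\head}[1]{\smallskip\noindent\underline{#1}:}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Gain and Overshoot in Modular Control\\ with a Fixed Hierarchy: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song, Slotine, and Pham stabilize reinforcement learning (RL) by arranging a plant into a hierarchy of $n$ scalar subsystems, each with its own network and integrator. We determine how small the resulting transients can be made. We consider linear plants with modes in $[-1,0]$, a fixed order of the hierarchy, and time-invariant $C^1$ networks. The couplings in the input matrix and in its inverse are bounded entrywise by $\kappa$. For memoryless networks and fixed $\kappa>2$, the best product of gain and overshoot at unit convergence rate lies, in the worst case, between $(\kappa/2)^{\sqrt n}$ and $(c\kappa)^{\sqrt n}$, up to factors polynomial in $n$. This follows from a trade-off between gain and overshoot whose leading constant is exact as $\kappa\to\infty$. Recurrent networks of any size meet the same obstruction. On a plant with couplings in $\{0,\pm1\}$, their optimal quadratic cost is $\exp(\Theta(\sqrt n))$ with no restriction on gain or rate, whereas a centralized controller has cost $O(n^2)$. An improvement within this class must therefore change the decomposition. Random pivoting in its QR step suffices for quasi-polynomial overshoot on polynomially conditioned plants.
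\end{abstract}

\section{Introduction}

A stability guarantee helps a learning robot only if the transients that it permits are tolerable. Modular guarantees make this question pressing, because their purpose is to cover systems with many parts.

Song, Slotine, and Pham \cite{song} obtain such a guarantee from contraction theory \cite{ls}. An eigenvalue decomposition and a QR decomposition put the plant into triangular form. Each coordinate is controlled by a separate network that reads its own error and the integral of that error. Two inequalities per network then stand in for the stability analysis of the whole system. The transients are described as bounded, and their size is not estimated. Control frequency and loss of optimality are listed as limitations, also without estimates.

Here we ask what the \emph{best} networks can achieve in this architecture. The answer limits every training algorithm and every refinement of the stability constraints.

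Two guesses are natural. One is that a hierarchy of depth $n$ must cost a factor exponential in $n$. The other is that tuning removes the problem whenever the plant is easy to invert. Both are wrong: the worst-case price is exponential in $\sqrt n$.

The reason is the integral action. Each loop is fully closed at zero frequency and open at high frequency, so it must cross over in between. We build plants that are harmless when all loops are open and when all are closed, but that amplify a signal at the loops in transition. A gain $G$ provides about $\log G$ octaves. Some octave contains $n/\log G$ transitions, and the overshoot $C$ then obeys
\begin{equation*}
\log C\cdot\log G\gtrsim n .
\end{equation*}
Spreading the transitions evenly over the octaves attains this order on every plant of the class.

\subsection{Technical Contributions.}

All results concern the linear plants and time-invariant $C^1$ modules of Section~\ref{sec:setting}. The lower bounds take the order of the hierarchy as fixed, as it is when computed from the state Jacobian alone.

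The main result is a pair of matching bounds for memoryless networks (Theorems 1 and 2). For couplings at most $\kappa\ge2$, and asymptotically over a wide range of gains, the optimal worst-case overshoot satisfies
\begin{equation*}
\log C\cdot\log G=\big(\tfrac14\log^2\kappa+O(\log\kappa)\big)\,n .
\end{equation*}

We also prove (i) a lower bound of the same order in $n$ for recurrent modules without sign constraints, even with weak couplings (Theorem 3), (ii) a loss of optimality of $\exp(\Theta(\sqrt n))$ for a quadratic cost (Theorem 4), and (iii) an overshoot bound for a randomly pivoted hierarchy (Theorem 5). The proofs do not rely on the stability theorems of \cite{song}.

\subsection{Related work.}

\subsubsection{Contraction and cascades}
Hierarchies with bounded couplings preserve contraction \cite{ls,slotine}, a fact also used to assemble recurrent networks \cite{rnn}. The usual proof weights the levels by powers of a small parameter, which gives a constant exponential in the depth. Peaking in cascades is classical \cite{sk}. Ariq and Wiest \cite{aw} recently found the exact worst transient of a discrete-time cascade with two blocks. Our problem has $n$ levels, and all $n$ controllers are optimized.

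\subsubsection{String instability}
The closest lower bounds come from vehicle platoons. Identical predecessor-following loops with two integrators amplify disturbances exponentially \cite{sph}. Middleton and Braslavsky \cite{mb} treat heterogeneous linear controllers under bandwidth and settling assumptions, and Farnam and Sarlette \cite{fs} give impossibility results for nonlinear controllers. On the positive side, Khatir and Davison \cite{kd} avoid amplification with gains that grow linearly along the string. Pates \cite{pates} brings it arbitrarily close to one with geometrically separated time scales, and notes that single-integrator vehicles need no separation.

Our plants are first order, fully actuated, and can be open-loop stable. Nevertheless, polynomial overshoot requires gain $\exp(\Omega(n/\log n))$. We know of no earlier superpolynomial bound of this kind for triangular plants with a polynomially bounded inverse, and of no matching upper bound.

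\subsubsection{Borrowed ideas}
Adding one logarithmic integral per loop and averaging over a frequency band follows \cite{mb}. Geometric separation of gains appears in \cite{ff,pates}, and the balance that produces $\sqrt n$ resembles Newman's \cite{newman}. Our count of zeros is a Sturm argument, related in spirit to the Thouless formula \cite{thouless}. The pivot rule is that of randomly pivoted Cholesky \cite{cetw}; see \cite{epperly,kernel} for recent spectral and trace-function estimates of its residuals. Random reordering has also been used to control triangular iterations \cite{oz}.

\subsection{Paper organization}
\begin{enumerate}
\item Modular control in the auxiliary space.
\item Gain--overshoot trade-off.
\item For recurrent modules.
\item Implementation and limitations.
\item Example 1: paired modules.
\item Example 2: oscillating couplings.
\item Concluding remarks.
\item Appendix, with all proofs.
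\end{enumerate}

\section{Modular control in the auxiliary space}\label{sec:setting}

Norms are Euclidean or spectral, and logarithms are natural. The letter $c$ denotes a positive absolute constant that may change between occurrences.

\subsection{Plants}

For $\dot{\mathbf y}=A\mathbf y+B\mathbf u$, the construction of \cite{song} sets $\mathbf z=T_y\mathbf y$ and $\mathbf u=T_a\mathbf a$. The matrix $T_y$ diagonalizes $A$, and the \emph{orthogonal} matrix $T_a$ makes $R=T_yBT_a$ upper triangular. With the integrators included,
\begin{equation}\label{plant}
\dot{\mathbf z}=\Lambda\mathbf z+R\mathbf a,\qquad \dot{\bm\eta}=\mathbf z .
\end{equation}
Throughout, $\Lambda=\diag(\lambda_i)$ with $\lambda_i\in[-1,0]$, and $n\ge4$. We take $B$ invertible and absorb $R_{ii}$ into the $i$th network, so that $R_{ii}=1$.

\head{Definition} $\Rn(\kappa)$ is the set of real unit upper triangular $n\times n$ matrices $R$ such that all off-diagonal entries of $R$ and of $R^{-1}$ have modulus at most $\kappa$.
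\smallskip

The bound on $R^{-1}$ excludes a trivial difficulty. Without it, rejecting a constant disturbance could require an exponentially large input from any controller. With it, $\cond R\le(1+n\kappa)^2$.

Every such $R$ arises from the construction. Take $A$ diagonal with distinct entries, number the coordinates in the order returned by the eigensolver, and let $B=R$. Then $T_y$ is diagonal. The matrix $T_a$ is triangular and orthogonal, hence diagonal too. Diagonal factors can be absorbed into the networks. Our lower bounds thus apply to the original variables $\mathbf y$ and $\mathbf u$.

\subsection{Policies, gain, and overshoot}

A \emph{static} policy, as in \cite{song}, is $a_i=\pi^i(z_i,\eta_i)$. A \emph{recurrent} policy is
\begin{equation*}
\dot{\mathbf h}_i=\mathbf g^i(z_i,\eta_i,\mathbf h_i),\qquad a_i=\pi^i(z_i,\eta_i,\mathbf h_i),
\end{equation*}
where $\mathbf h_i$ has any finite dimension, possibly zero. A policy is \emph{admissible} if its maps are $C^1$ and the closed loop has an equilibrium with a Hurwitz Jacobian. We translate that equilibrium to the origin and evaluate all derivatives there.

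For a static policy, put
\begin{equation*}
p_i=-\partial\pi^i/\partial z_i,\qquad q_i=-\partial\pi^i/\partial\eta_i .
\end{equation*}
The Jacobian is Hurwitz exactly when $p_i>\lambda_i$ and $q_i>0$. These are the constraints of \cite{song} at the equilibrium.

Let $G\ge1$. A static policy has \emph{gain} $G$ if $|p_i|\le G$ and $|q_i|\le G^2$ for all $i$. Thus $G$ bounds the speed of the fastest loop, up to a constant. A recurrent policy has \emph{Jacobian bound} $G$ if the Jacobian of every $(\mathbf g^i,\pi^i)$ has norm at most $G$. Gain $G$ implies Jacobian bound $2G^2$.

Let $\Phi(t)=\partial\mathbf z(t)/\partial\mathbf z(0)$ along the equilibrium. The policy has \emph{overshoot} $C$ if
\begin{equation}\label{overshoot}
\|\Phi(t)\|\le Ce^{-t}\qquad\text{for all }t\ge0 .
\end{equation}
This is a weak requirement. It follows from
\begin{equation}\label{ies}
\|\mathbf z(t)-\mathbf z'(t)\|\le Ce^{-t}\|\mathbf z(0)-\mathbf z'(0)\|
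\end{equation}
for trajectories that start near the equilibrium with equal controller states. For linear policies, Eq.~\eqref{overshoot} gives Eq.~\eqref{ies} for all trajectories with equal initial controller states.

\section{Gain--overshoot trade-off}

\subsection{Lower bound}

\head{Theorem 1 (proof in Appendix~\ref{app:lower})}
Let $\kappa\ge2$. There is $R\in\Rn(\kappa)$ such that, for every $\Lambda$, every admissible static policy with gain $G$ and overshoot $C$ satisfies
\begin{equation}\label{lower}
\log(1+n\kappa C)\ \ge\ \frac{(n-3)\log^2(\kappa/2)}{4\log(\kappa G)} .
\end{equation}

The matrix is given in Example 1. It does not depend on $G$, and the networks may be trained with full knowledge of it. For fixed $\kappa>2$, if either of $C$ and $G$ is polynomial in $n$, the other is $\exp(\Omega(n/\log n))$.

\subsection{Explicit design that meets the bound}

\head{Theorem 2 (proof in Appendix~\ref{app:upper})}
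Let $\kappa>0$, $L=\log(1+\kappa)$, and $G\ge12(2+\kappa)$. For every $\Lambda$ there is one linear static policy with gain $G$ that, for all $R\in\Rn(\kappa)$, is admissible and has overshoot $C$ with
\begin{equation}\label{upper}
\log C\le\frac{n\,(L^2/4+cL)}{\log\big(G/(12+6\kappa)\big)}+c(1+L)(L+\log n).
\end{equation}

The policy is $a_i=-p_iz_i-q_i\eta_i$, where
\begin{equation}\label{design}
\begin{gathered}
\zeta=\frac1{2+\kappa},\quad m=\frac n{\log(\zeta G/6)},\quad k_i=\frac3\zeta e^{i/m},\\
p_i=2+2\zeta k_i+\lambda_i,\qquad q_i=1+2\zeta k_i+k_i^2 .
\end{gathered}
\end{equation}
Both slopes are positive, so the sign constraints of \cite{song} hold. For large $\kappa$ the loops are lightly damped. This shortens each transition between closed and open, and so reduces the overlap between transitions.

\subsection{The square-root law}

\head{Corollary (proof in Appendix~\ref{app:upper})}
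Fix $\kappa>2$. Take suprema over $\Lambda$ and $R\in\Rn(\kappa)$, and infima over admissible static policies.
\begin{itemize}
\item With exponents $O(1)$ that depend only on $\kappa$,
\begin{equation*}
n^{-O(1)}(\kappa/2)^{\sqrt n}\le\sup\inf\,CG\le n^{O(1)}(c\kappa)^{\sqrt n}.
\end{equation*}
\item Let $C^*=\sup\inf C$ at gain $G$. If $n,G\to\infty$ with $\log G=o(n/\log n)$, then all limit points of $n^{-1}\log C^*\log G$ lie in
\begin{equation*}
\big[\tfrac14\log^2(\kappa/2),\ \tfrac14\log^2(c\kappa)\big].
\end{equation*}
\end{itemize}

\section{For recurrent modules}

A module with memory can shape its frequency response far more freely. For example, it can block a signal in the band where the others amplify it. The proof of Theorem 1 uses a positivity property that such modules lack. A second plant, given in Example 2, replaces positivity by a count of eigenvalue crossings that no filter can avoid.

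\subsection{Overshoot}

\head{Theorem 3 (proof in Appendix~\ref{app:rec})}
Let $0<\kappa\le1$. There is $R\in\Rn(\kappa)$ such that, for every $\Lambda$, every admissible recurrent policy with Jacobian bound $G$ and overshoot $C$ satisfies
\begin{equation}\label{reclower}
\log(64nC)\ \ge\ \frac{\kappa n}{800\log(2G)} .
\end{equation}
If $G$ is specified first, Eq.~\eqref{reclower} with $\kappa=1$ also holds for some $R\in\Rn(1)$ with $\cond R\le c\log^2(2G)$.
\smallskip

For $\kappa\le1$ the numerator in Eq.~\eqref{upper} is $O(\kappa n)$, so the dependence on weak couplings has the right order. The second statement shows that any fixed Jacobian bound leads to exponential overshoot on plants whose condition number is independent of $n$.

\subsection{Loss of optimality}

RL optimizes a cost and need not prescribe a gain or a rate. With the controller initially at rest, define
\begin{equation*}
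\J=\limsup_{\mathbf z(0)\to0}\frac{\int_0^\infty(\|\mathbf z\|^2+\|\bm\eta\|^2+\|\mathbf a\|^2)\,dt}{\|\mathbf z(0)\|^2}.
\end{equation*}

\head{Theorem 4 (proof in Appendix~\ref{app:rec})}
There is $R\in\Rn(1)$, with all entries of $R$ and $R^{-1}$ in $\{0,\pm1\}$, such that for every $\Lambda$:
\begin{itemize}
\item every admissible recurrent policy has
\begin{equation*}
1+\J\ge e^{\sqrt n/13}/(28n);
\end{equation*}
\item some admissible linear static policy has $\J\le e^{c\sqrt n}$;
\item some centralized linear controller has $\J\le cn^2$.
\end{itemize}

\section{Implementation and limitations}

\subsection{Implementation}

The lower bounds leave the decomposition as the place to intervene. The direct remedy gives up the orthogonality of $T_a$ and replaces it by $T_aR^{-1}$. The controller
\begin{equation}\label{central}
\mathbf a=-R^{-1}\big((\Lambda+6I)\mathbf z+9\bm\eta\big)
\end{equation}
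has $\Phi(t)=(1-3t)e^{-3t}I$ and hence overshoot $1$. The cancellation must be accurate. By Theorem 3, residual triangular couplings of any fixed entrywise size can restore the obstruction as $n$ grows, even if the modules are retrained.

A second remedy keeps $T_a$ orthogonal and changes only the order of the modes. For $\dot{\mathbf z}=\Lambda\mathbf z+B\mathbf u$, proceed as follows.
\begin{enumerate}
\item Set $H_0=BB^T$.
\item For $k=1,\dots,n$, write $H=H_{k-1}$ and draw $i_k=i$ with probability $H_{ii}/\tr H$. Set $\mathbf v_k=H\mathbf e_i/H_{ii}$ and $H_k=H-H_{ii}\mathbf v_k\mathbf v_k^T$.
\item Order the modes as $i_n,\dots,i_1$, apply the QR step, and normalize to $R_{ii}=1$.
\item Use the linear modules $p_i=6+\lambda_i$, $q_i=9$.
\end{enumerate}

\head{Theorem 5 (proof in Appendix~\ref{app:pivot})}
For every $\Lambda$ and every invertible $B$, the least overshoot $C$ of this design satisfies
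\begin{equation*}
\mathbb E\log C\le c\,(1+\log\cond B)\log n .
\end{equation*}

Since $C\ge1$, Markov's inequality applies. For $B\in\Rn(\kappa)$ with $\kappa$ fixed, it gives $C\le\exp(O(\log^2n))$ with probability at least $1/2$, at gain $6$.

\subsection{Limitations}

\paragraph{Scope of the lower bounds} They use the linearization at an equilibrium. Time-varying modules, modules that are not $C^1$ there, and communication between modules are outside their scope.

\paragraph{Scope of the upper bounds} They concern linear plants and are stated in $\mathbf z$. In $\mathbf y$, the overshoot can be larger by the factor $\cond T_y$.

\paragraph{Constants} The constant $1/4$ is established only for static policies and as $\kappa\to\infty$. The constants in Theorems 3 and 4 are crude, so those theorems describe large $n$.

\section{Example 1: Paired modules}\label{ex1}

Group the indices into pairs $(2,3),(4,5),\dots$. Index $1$ stays single, as does index $n$ when $n$ is even. For $i<j$, set
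\begin{equation}\label{paired}
R_{ij}=\begin{cases}2,&\text{if $(i,j)$ is a pair},\\-\kappa,&\text{otherwise}.\end{cases}
\end{equation}

Let $\tau$ and $\tau'$ be the complementary sensitivities of the two loops in a pair. Each is $0$ for an open loop and $1$ for a fully closed loop. The pair multiplies a signal travelling along the hierarchy by
\begin{equation}\label{xor}
\phi(\tau,\tau')=1+\kappa\big[\tau(1-\tau')+(1-\tau)\tau'\big].
\end{equation}
This equals $1$ when both loops are open or both are closed. At $\tau=1/2$ it equals $1+\kappa/2$, whatever the other loop does.

For instance, take $n=100$, $\kappa=100$, and $G=1000$. Eq.~\eqref{lower} gives $C>10^9$ for every admissible static policy with this gain. On the same plant, Eq.~\eqref{central} gives $C=1$.

\section{Example 2: Oscillating couplings}\label{ex2}

For $0<\rho\le1$, let $R^{(\rho)}$ be unit upper triangular with
\begin{equation}\label{osc}
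R^{(\rho)}_{ij}=\rho\sin\big((j-i)\pi/2\big),\qquad i<j .
\end{equation}
Transmission along this hierarchy is given by determinants of symmetric tridiagonal matrices whose diagonal entries are $-\rho\tau_i$. As the loops open, on the order of $\rho n$ eigenvalues cross zero. Two of the determinants therefore have many zeros in a common octave. An analytic function with many zeros is tiny compared with its maximum nearby. A determinant identity prevents both from being tiny unless some transmission is large, so the maximum must be large. Appendix~\ref{app:zeros} makes this quantitative.

\section{Concluding Remarks}

A fixed hierarchy of independent loops with integral action has a worst-case price exponential in $\sqrt n$. Linear modules that obey the sign constraints of \cite{song} already attain this order. Larger networks, weaker constraints, and recurrent states cannot improve it within the smooth time-invariant class, while a change of decomposition can.

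Two questions remain open. We do not know whether the optimal product $CG$ can be superpolynomial when $\cond R$ is bounded by a constant. We also do not know whether some order of the modes always gives overshoot polynomial in $n$ and $\cond B$ at constant gain.

\appendices

\section{Propagation between the modules}\label{app:prop}

\subsubsection{Transfer functions}
Linearize an admissible policy and start the controller at rest. Module $i$ becomes $\hat a_i=-K_i(s)\hat z_i$, with $K_i$ real, rational, and proper. Define
\begin{gather*}
\tau_i=\frac{K_i}{s-\lambda_i+K_i},\qquad \T=\diag(\tau_i),\\
N=R-I,\qquad N'=R^{-1}-I,\qquad X=I+N\T .
\end{gather*}
With $K=\diag(K_i)$, we have $sI-\Lambda+RK=X(sI-\Lambda+K)$. The Laplace transform of $\Phi$ therefore satisfies
\begin{align}
\hat\Phi&=(sI-\Lambda+K)^{-1}X^{-1},\label{phihat}\\
S&:=(sI-\Lambda)\hat\Phi=(I-\T)X^{-1}.\label{sens}
\end{align}
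Also $\hat{\mathbf a}=-Y\mathbf z(0)$, where $Y=\T X^{-1}$. Since $X$ is unit triangular, $S_{ii}=1-\tau_i$ and $Y_{ii}=\tau_i$.

\subsubsection{Propagation matrix}
Put $F=X^{-1}N$. The finite Neumann series gives, for $i<j$,
\begin{equation}\label{paths}
F_{ij}=\sum N_{ii_1}(-\tau_{i_1})N_{i_1i_2}\cdots(-\tau_{i_r})N_{i_rj},
\end{equation}
summed over all paths $i<i_1<\dots<i_r<j$ with $r\ge0$. Thus $F_{ij}$ depends only on the $\tau_k$ with $i<k<j$, and is affine in each. Moreover,
\begin{equation}\label{FY}
X^{-1}=I-F\T,\qquad F=N-NYN .
\end{equation}

Since $N'=-R^{-1}N$, we can also write $X=R(I+N'(I-\T))$. Hence
\begin{equation}\label{dual}
F=-\big(I+N'(I-\T)\big)^{-1}N'=-N'-N'SN .
\end{equation}

Let $R\in\Rn(\kappa)$. Eq.~\eqref{paths}, and the same expansion of the middle expression in Eq.~\eqref{dual}, give
\begin{equation}\label{twobounds}
\begin{aligned}
|F_{ij}|&\le\kappa\prod_{i<k<j}(1+\kappa|\tau_k|),\\
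|F_{ij}|&\le\kappa\prod_{i<k<j}(1+\kappa|1-\tau_k|).
\end{aligned}
\end{equation}

\subsubsection{Consequence of an overshoot bound}
Suppose that Eq.~\eqref{overshoot} holds. Then $\hat\Phi$ is analytic on $\re s>-1$, with norm at most $C/(1+\re s)$. By Eq.~\eqref{sens}, each $\tau_i$ is analytic there. The rows of $N'$ and the columns of $N$ have norm at most $\sqrt n\kappa$. So Eq.~\eqref{dual} yields
\begin{equation}\label{FC}
|F_{ij}(s)|\le\kappa\Big(1+n\kappa C\,\frac{\max_k|s-\lambda_k|}{1+\re s}\Big).
\end{equation}
For real $s\ge0$, the fraction is at most $1$.

\section{Proof of Theorem 1}\label{app:lower}

\subsubsection{The plant belongs to the class}
Partition the matrix in Eq.~\eqref{paired} into its pairs and singletons, with diagonal blocks $D_a$. Every block above the diagonal is $-\kappa\mathbf 1\mathbf 1^T$. For a pair,
\begin{equation*}
D_a^{-1}=\begin{bmatrix}1&-2\\0&1\end{bmatrix},\qquad \mathbf 1^TD_a^{-1}\mathbf 1=0 .
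\end{equation*}
In the block Neumann series for $R^{-1}$, any intermediate block is a pair. Every term passing through one vanishes. The blocks of $R^{-1}$ above the diagonal are therefore $\kappa D_a^{-1}\mathbf 1\mathbf 1^TD_b^{-1}$, with entries $\pm\kappa$. As $\kappa\ge2$, we obtain $R\in\Rn(\kappa)$.

\subsubsection{Product formula}
Let $\nu=\lfloor n/2\rfloor-1\ge(n-3)/2$. A path from $1$ to $2\nu+2$ treats each of the first $\nu$ pairs independently. In Eq.~\eqref{paths}, skipping a pair contributes $1$, visiting one member contributes $\kappa\tau$ or $\kappa\tau'$, and visiting both contributes $-2\kappa\tau\tau'$. With $\phi$ from Eq.~\eqref{xor},
\begin{equation}\label{product}
F_{1,2\nu+2}=-\kappa\prod_{l=1}^{\nu}\phi(\tau_{2l},\tau_{2l+1}).
\end{equation}

\subsubsection{Location and width of a transition}
For a static policy, $K_i=p_i+q_i/s$ and $\hat\Phi_{ii}=s/\chi_i$, where
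\begin{equation*}
\chi_i=s^2+(p_i-\lambda_i)s+q_i .
\end{equation*}
There is no cancellation because $q_i>0$. Both roots thus have real part at most $-1$. It follows that $q_i\ge1$ and $p_i\ge2+\lambda_i\ge1$.

For real $s>0$, the loop gain
\begin{equation*}
\Omega_i(s)=\frac{p_is+q_i}{s(s-\lambda_i)}
\end{equation*}
is positive, so $\tau_i=\Omega_i/(1+\Omega_i)\in(0,1)$. We have $\Omega_i(1)\ge1$ and $\Omega_i(2G)\le3/4$. Hence $\Omega_i(\sigma_i)=1$ for some $\sigma_i\in[1,2G]$. Furthermore,
\begin{equation*}
\frac{d\log\Omega_i}{d\log s}=\frac{p_is}{p_is+q_i}-1-\frac s{s-\lambda_i}\in[-2,0].
\end{equation*}
Consequently,
\begin{equation*}
\min(\tau_i,1-\tau_i)\ge\tfrac12e^{-|\log\Omega_i|}\ge\tfrac12e^{-2|\log(s/\sigma_i)|}.
\end{equation*}

\subsubsection{Averaging over the band}
The bracket in Eq.~\eqref{xor} is a convex combination of $\tau$ and $1-\tau$. With $b=\log(\kappa/2)$, this gives
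\begin{equation*}
\log\phi(\tau_{2l},\tau_{2l+1})\ge\max\big(0,\ b-2|\log(s/\sigma_{2l})|\big).
\end{equation*}
As a function of $\log s$, the right side is a tent of area $b^2/2$. All the tents are supported in $[-b/2,\ \log(2G)+b/2]$, an interval of length $\log(\kappa G)$. At some $s>0$, their sum is at least $\nu b^2/(2\log(\kappa G))$. Comparing Eq.~\eqref{product} with Eq.~\eqref{FC} at that point proves Eq.~\eqref{lower}.\done

\section{Proof of Theorem 2 and the Corollary}\label{app:upper}

\subsubsection{Individual loops}
Use Eq.~\eqref{design}. We have $\zeta k_i\ge3$ and $k_i\le G/2$. Thus $0<p_i\le3\zeta k_i\le G$ and $0<q_i\le4k_i^2\le G^2$. The policy is admissible and has gain $G$.

With $w=s+1$,
\begin{gather*}
\chi_i=w^2+2\zeta k_iw+k_i^2,\\
\tau_i=\frac{p_is+q_i}{\chi_i},\qquad 1-\tau_i=\frac{s(s-\lambda_i)}{\chi_i}.
\end{gather*}
Let $\theta=\arcsin\zeta$. The roots in $w$ have modulus $k_i$ and arguments $\pm(\pi/2+\theta)$. Fix $w\ne0$ in the sector $|\arg w|\le\psi:=\pi/2+\theta/2$, and put
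\begin{equation*}
r=\max(|w|,1),\qquad x_i=\log(k_i/r).
\end{equation*}
The distance from $w$ to each root is at least $\max(|w|,k_i)\sin(\theta/2)\ge\zeta r/2$. Also $|s|,|s-\lambda_i|\le2r$. Therefore
\begin{equation}\label{crude}
|\tau_i|\le17\zeta^{-2},\qquad |s/\chi_i|\le8\zeta^{-2}/|w| .
\end{equation}

We also have $|\chi_i|\ge(|w|-k_i)^2$. If $x_i\ge1$, this is at least $k_i^2/3$, and we set $d_i=|1-\tau_i|$. If $x_i\le-1$, it is at least $r^2/3$, and we set $d_i=|\tau_i|$. The numerators are at most $4r^2$ and $6\zeta k_ir+4k_i^2$, respectively. In both cases,
\begin{equation}\label{di}
d_i\le18\big(e^{-2|x_i|}+\zeta e^{-|x_i|}\big).
\end{equation}

\subsubsection{Groups of modules}
Let $u=\frac12\log(1/\zeta)$ and $\ell=\lceil u\rceil$. Group the indices by whether $x_i\ge0$ and by the value $j=\min(\lfloor|x_i|\rfloor,\ell)$. The $x_i$ increase in steps of $1/m$. So there are at most $2\ell+2$ groups, each is an interval, and those with $j<\ell$ have at most $m+1$ members. For each group we find $\Gamma\ge1$ such that the entries of $F$ with both indices in the group are at most $\kappa\Gamma$ in modulus.

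\paragraph{Central groups, $j=0$}
Eqs.~\eqref{twobounds} and \eqref{crude} allow
\begin{equation*}
\log\Gamma=(m+1)\log(1+17\kappa\zeta^{-2})\le c(m+1)L .
\end{equation*}

\paragraph{Outer groups, $j=\ell$}
Since $e^{-2\ell}\le\zeta$, Eq.~\eqref{di} gives $d_i\le36\zeta e^{-(|x_i|-\ell)}$. The appropriate line of Eq.~\eqref{twobounds} allows
\begin{equation*}
\log\Gamma=\kappa\sum_id_i\le\frac{36\kappa\zeta}{1-e^{-1/m}}\le36(m+1)L .
\end{equation*}

\paragraph{Intermediate groups, $1\le j<\ell$}
Here we use both lines of Eq.~\eqref{twobounds} at once, which produces the sharp constant. Put $\epsilon=e^{-2j}\in[\zeta,1]$, so that $d_i\le36\epsilon$. Suppose that the group has $b$ members and that $d_i=|\tau_i|$. The other case follows by exchanging $\tau_i$ and $1-\tau_i$.

An entry $f$ of $F$ within the group is affine in each $\tau_i$ of the group. Therefore
\begin{equation*}
f=\sum_{U}f(\mathbf 1_U)\prod_{i\in U}\tau_i\prod_{i\notin U}(1-\tau_i),
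\end{equation*}
where $U$ runs over the subsets of the group and the products stay within it. Let $h=\min(|U|,b-|U|)\le b/2$. Eq.~\eqref{twobounds} gives $|f(\mathbf 1_U)|\le\kappa\zeta^{-h}$. The two products together have modulus at most $37^b\epsilon^{|U|}\le37^b\epsilon^h$. Summing, $|f|\le\kappa\,74^b(\epsilon/\zeta)^{b/2}$. We may thus take
\begin{equation*}
\log\Gamma=(m+1)(\log74+u-j).
\end{equation*}

Over both signs and all $1\le j<\ell$, these terms add up to at most $(m+1)(u^2+2u\log74)$. Such groups exist only if $u>1$. In that case $L>1$ and $u\le(L+1)/2$. Combining the three kinds of group,
\begin{equation}\label{gammasum}
\sum\log\Gamma\le(m+1)(L^2/4+cL).
\end{equation}

\subsubsection{Joining the groups}
Let $\beta=18n\zeta^{-3}$. By Eqs.~\eqref{FY} and \eqref{crude}, $\|X\|\le\beta$, and the diagonal block of $X^{-1}$ on a group has norm at most $\beta\Gamma$.

If a unit triangular matrix of norm at most $\beta$ is split into diagonal blocks $X_1$ and $X_2$, the block inverse formula bounds its inverse by $3\beta\|X_1^{-1}\|\|X_2^{-1}\|$. By induction,
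\begin{equation*}
\|X^{-1}\|\le(3\beta^2)^{2\ell+2}\prod\Gamma .
\end{equation*}
Eqs.~\eqref{phihat}, \eqref{crude}, and \eqref{gammasum} now give $\|\hat\Phi\|\le M/|w|$ throughout the sector, where
\begin{equation*}
\log M\le m(L^2/4+cL)+c(1+L)(L+\log n).
\end{equation*}

\subsubsection{Return to the time domain}
For $t>0$, invert the Laplace transform along the rays $w=(1+ve^{\pm\mathrm i\psi})/t$, $v\ge0$. They lie in the sector and have all poles on their left. On them, $|wt|\ge\cos(\theta/2)\ge1/2$ and $\re(wt)\le1-\zeta v/2$. Thus
\begin{equation*}
e^t\|\Phi(t)\|\le\frac{2M}\pi\int_0^\infty e^{1-\zeta v/2}\,dv\le\frac{4M}\zeta .
\end{equation*}
This proves Eq.~\eqref{upper}.\done

\subsubsection{The Corollary}
Eq.~\eqref{lower} and the inequality of arithmetic and geometric means give
\begin{equation*}
2n\kappa^2CG\ge(\kappa/2)^{\sqrt{n-3}}.
\end{equation*}
For the upper bound, let $h=L^2/4+cL$ be the coefficient in Eq.~\eqref{upper}, and choose $G=(12+6\kappa)e^{\sqrt{nh}}$. Then $CG\le n^{O(1)}e^{2\sqrt{nh}}$, and $2\sqrt h\le L+2c$. This proves the first statement. For the second, multiply Eqs.~\eqref{lower} and \eqref{upper} by $n^{-1}\log G$ and pass to the limit.\done

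\section{Counting zeros in one octave}\label{app:zeros}

\head{Lemma}
Let $R=R^{(\rho)}$ with $0<\rho\le1$. Let $w_0>0$, and let $Q\ge1$ be an integer. Suppose that the $\tau_i$ are real rational functions of $w$, with no poles in $\re w>0$, and that
\begin{equation*}
\tau_i(w_0)\ge\tfrac34,\qquad\tau_i(2^Qw_0)\le\tfrac14\qquad\text{for all }i .
\end{equation*}
Then at some $w$ with $\re w\ge w_0/2$ and $|w|\le5\re w$,
\begin{equation*}
\max_{i,j}|F_{ij}(w)|\ge\frac\rho4\exp\Big(\frac{\rho n}{50Q}\Big).
\end{equation*}

\head{Proof}

\subsubsection{Tridiagonal determinants}
Let $Z$ be the upper shift matrix. Eq.~\eqref{osc} says that $N=\rho(I+Z^2)^{-1}Z$. Multiplying $XF=N$ by $I+Z^2$ gives
\begin{equation*}
(I+\rho Z\T+Z^2)F=\rho Z .
\end{equation*}
So $F_{jj}=0$, $F_{j-1,j}=\rho$, and
\begin{equation}\label{recur}
F_{ij}=-\rho\tau_{i+1}F_{i+1,j}-F_{i+2,j},\qquad i\le j-2 .
\end{equation}
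Hence $F_{ij}/\rho$ is the determinant of the symmetric tridiagonal matrix with diagonal $-\rho\tau_{i+1},\dots,-\rho\tau_{j-1}$ and adjacent entries $1$.

Let $W(w)$ be this matrix for $(i,j)=(1,n)$. Deleting its first row and last column, or its last row and first column, leaves determinant $1$. The Desnanot--Jacobi identity therefore reads
\begin{equation}\label{wronskian}
F_{1,n-1}F_{2,n}-F_{1,n}F_{2,n-1}=\rho^2 .
\end{equation}

\subsubsection{Eigenvalues that must cross zero}
With zero diagonal, $W$ would have eigenvalues $2\cos(k\pi/(n-1))$, $1\le k\le n-2$. These points cut $[-2,2]$ into gaps of length at most $2\pi/(n-1)$. The number $\nu$ of them in $(\rho/4,3\rho/4)$ thus satisfies
\begin{equation*}
\nu\ge\frac{\rho(n-1)}{4\pi}-1 .
\end{equation*}

For real $w>0$, let $\mu(w)$ count the negative eigenvalues of $W(w)$. Monotonicity of eigenvalues gives $\mu(w_0)-\mu(2^Qw_0)\ge\nu$. On one of the $Q$ octaves, say $[v,2v]$, the count drops by an integer $d\ge\nu/Q$.

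Suppose that $W(w_*)$ has nullity $k$ at a real point $w_*$. Nearby, $\mu$ stays in $[\mu(w_*),\mu(w_*)+k]$. Also $\det W$ vanishes to order at least $k$, since $k$ columns vanish at $w_*$ in a suitable constant basis. It follows that $F_{1,n}$ has at least $d$ zeros in $[v,2v]$, counted with multiplicity, or is identically zero.

Delete the last row and column of $W$. By interlacing, the negative count of the smaller matrix is $\mu$ or $\mu-1$, so it drops by at least $d-1$. Thus $F_{1,n-1}$ has at least $d-1$ zeros in $[v,2v]$ or is identically zero.

\subsubsection{Jensen's formula}
Let $M$ be the maximum of all $|F_{ij}|$ on the disk $|w-3v/2|\le v$. On this disk, $\re w\ge w_0/2$ and $|w|\le5\re w$. The zeros just found lie within half the radius of the center. At the center, Jensen's formula gives
\begin{equation*}
|F_{1,n}|\le2^{-d}M,\qquad|F_{1,n-1}|\le2^{1-d}M .
\end{equation*}
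By Eq.~\eqref{wronskian}, $\rho^2\le2^{2-d}M^2$. Therefore
\begin{equation*}
M\ge\rho\,2^{d/2-1}\ge\frac\rho4\,2^{\rho(n-1)/(8\pi Q)}.
\end{equation*}
The claim follows from $n-1\ge3n/4$ and $3\log2/(32\pi)>1/50$.\done

\section{Proofs of Theorems 3 and 4}\label{app:rec}

\subsubsection{The plant belongs to the class}
Take $\rho=1$ if $\kappa=1$, and $\rho=\kappa/2$ if $\kappa<1$. At $\T=I$, Eq.~\eqref{dual} gives $F=-N'$. Solving Eq.~\eqref{recur},
\begin{equation*}
-N'_{ij}=\rho\,\frac{\sin((j-i)\alpha)}{\sin\alpha},\qquad2\cos\alpha=-\rho,
\end{equation*}
for $i<j$. The modulus is at most $2\rho/\sqrt3$. For $\rho=1$, the values are $0$ and $\pm1$. In both cases $R^{(\rho)}\in\Rn(\kappa)$.

\subsubsection{Theorem 3}
Use the variable $w=s+1$. By Appendix~\ref{app:prop}, the $\tau_i$ have no poles in $\re w>0$. Since the closed-loop Jacobian is Hurwitz,
\begin{equation*}
\hat\Phi\big|_{s=0}=\int_0^\infty\Phi\,dt=\lim_{t\to\infty}\frac{\partial\bm\eta(t)}{\partial\mathbf z(0)}=0 .
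\end{equation*}
By Eq.~\eqref{sens}, $\tau_i=1$ at $w_0=1$.

In terms of the four blocks of the Jacobian of module $i$,
\begin{equation*}
K_i=-\big(D_i+C_i(sI-A_i)^{-1}B_i\big)\begin{bmatrix}1\\1/s\end{bmatrix}.
\end{equation*}
Each block has norm at most $G$. For real $s\ge15G$, it follows that $|K_i|\le2G$ and $|\tau_i|\le2/13$. The Lemma therefore applies with
\begin{equation*}
Q=\lceil\log_2(16G)\rceil\le8\log(2G).
\end{equation*}
At the point that it provides, the fraction in Eq.~\eqref{FC} is at most $(|w|+1)/\re w\le7$. Hence
\begin{equation}\label{almost}
8\kappa nC\ge\frac\rho4\exp\Big(\frac{\rho n}{400\log(2G)}\Big).
\end{equation}
As $\rho\ge\kappa/2$, Eq.~\eqref{reclower} follows.

For the second statement, let $\delta=1/(800\log(2G))$ and
\begin{equation*}
R_{ij}=e^{-\delta(j-i)}R^{(1)}_{ij}.
\end{equation*}
This is a diagonal similarity. It multiplies the entries of the inverse, and those of $F$ for a given $\T$, by the same factors. So $R\in\Rn(1)$, and summing over the diagonals gives
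\begin{equation*}
\|R\|,\ \|R^{-1}\|\le(1-e^{-\delta})^{-1}\le1+1/\delta .
\end{equation*}
The $\tau_i$ of a policy for this plant satisfy the hypotheses of the Lemma, exactly as above. Thus Eq.~\eqref{almost} holds with $\kappa=\rho=1$ and an extra factor $e^{-\delta n}$ on the right. This again implies Eq.~\eqref{reclower}.\done

\subsubsection{Theorem 4}
Let $R=R^{(1)}$ and $V=1+\J$, which we may assume finite. Solutions depend differentiably on the initial state. By Fatou's lemma, the linearized closed loop has cost at most $\J$. The Cauchy--Schwarz inequality, applied to the transforms of $\mathbf a$ and $\bm\eta$, gives
\begin{equation*}
\|Y(s)\|,\ \|\hat\Phi(s)/s\|\le\sqrt{\frac V{2\re s}},\qquad\re s>0 .
\end{equation*}

In particular, $\tau_i=Y_{ii}$ has no poles there, and $|\tau_i|\le1/4$ for real $s\ge8V$. At $s=w_0:=1/(32V)$,
\begin{equation*}
|1-\tau_i|=|s-\lambda_i|\,|\hat\Phi_{ii}|\le\sqrt{2sV}=\tfrac14 .
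\end{equation*}
Apply the Lemma with $w=s$ and
\begin{equation*}
Q=\lceil\log_2(256V^2)\rceil\le3\log(24V).
\end{equation*}
On $\re s\ge w_0/2$ we have $\|Y\|\le6V$. Eq.~\eqref{FY} then gives $|F_{ij}|\le1+6nV\le7nV$. Consequently,
\begin{equation*}
\log(28nV)\ge\frac n{150\log(24V)} .
\end{equation*}
So $\log^2(28nV)\ge n/150$, which proves the first statement.

For the second, use Theorem 2 with $\kappa=1$ and $G=36e^{\sqrt n}$. Then $C\le e^{c\sqrt n}$. Since $\bm\eta(t)=-\int_t^\infty\mathbf z$, both $\|\mathbf z\|$ and $\|\bm\eta\|$ are at most $Ce^{-t}\|\mathbf z(0)\|$. The input is at most $2G^2$ times this bound.

For the third, Eq.~\eqref{central} gives $\bm\eta=te^{-3t}\mathbf z(0)$ and $\mathbf z=(1-3t)e^{-3t}\mathbf z(0)$, while $\|R^{-1}\|\le n$.\done

\section{Proof of Theorem 5}\label{app:pivot}

\subsubsection{Sensitivity as a product}
Keep the original labels of the modes. Before normalization, the triangular matrix is $BT_a=RD$ with $D$ diagonal, so $BB^T=RD^2R^T$. By uniqueness of this triangular factorization, column $i_k$ of $R$ is $\mathbf v_k$. Define
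\begin{equation*}
E_0=I,\qquad E_k=(I-\tau_{i_k}\mathbf v_k\mathbf e_{i_k}^T)E_{k-1}.
\end{equation*}
If $X\mathbf x=\mathbf b$, back-substitution shows inductively that $(E_{k-1}\mathbf b)_{i_k}=x_{i_k}$ and
\begin{equation*}
E_k\mathbf b=\mathbf b-\sum_{l\le k}\tau_{i_l}x_{i_l}\mathbf v_l .
\end{equation*}
Hence $E_n\mathbf b=\mathbf b-R\T\mathbf x=(I-\T)\mathbf x$, that is, $E_n=S$.

Here $\chi_i=(s+3)^2$, and the $\tau_i$ do not depend on the order. On the circle $|s+3|=1$, we have $|\tau_i|\le17$ and $|s-\lambda_i|\ge1$. Let $V_k$ be the mean of $\|E_k\|_F^2$ over this circle. Cauchy's formula and Eq.~\eqref{sens} give $\|\Phi(t)\|\le e^{-2t}\sqrt{V_n}$. So $C\le\sqrt{V_n}$.

\subsubsection{Growth in one step}
Condition on the first $k-1$ pivots. Write $H=H_{k-1}$ and $\gamma_k=\|H\|/\tr H$. For any complex vector $\mathbf x$,
\begin{multline*}
\mathbb E\|\mathbf x-\tau_{i_k}x_{i_k}\mathbf v_k\|^2=\|\mathbf x\|^2-\frac{2\re(\mathbf x^*H\T\mathbf x)}{\tr H}\\
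+\sum_{i:H_{ii}>0}\frac{|\tau_ix_i|^2(H^2)_{ii}}{H_{ii}\tr H}.
\end{multline*}
Since $(H^2)_{ii}\le\|H\|H_{ii}$, this is at most $(1+323\gamma_k)\|\mathbf x\|^2$. Apply it to the columns of $E_{k-1}$ and average over the circle. Concavity of the logarithm and summation over $k$ give
\begin{equation}\label{Vn}
\mathbb E\log V_n\le\log n+323\,\mathbb E\sum_{k=1}^n\gamma_k .
\end{equation}

\subsubsection{Decrease of the residual}
Let $p=2+\log n$, and condition as before. We have $0\preceq H_k\preceq H$. For a unit eigenvector $\mathbf x$ of $H_k$ with eigenvalue $\sigma$, convexity gives
\begin{equation*}
\sigma^{p-1}\le(\mathbf x^TH\mathbf x)^{p-1}\le\mathbf x^TH^{p-1}\mathbf x .
\end{equation*}
Therefore $\tr H_k^p\le\tr(H_kH^{p-1})$. The conditional mean of $H_k$ is $H-H^2/\tr H$, so
\begin{equation*}
\mathbb E\tr H_k^p\le\tr H^p-\frac{\tr H^{p+1}}{\tr H}\le\Big(1-\frac{\gamma_k}e\Big)\tr H^p .
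\end{equation*}
The last step uses the power-mean inequality,
\begin{equation*}
\frac{\tr H^{p+1}}{\tr H^p}\ge\Big(\frac{\tr H^p}n\Big)^{1/p}\ge\frac{\|H\|}e .
\end{equation*}

Take logarithms, use concavity, and sum over $k\le n-1$. The one nonzero entry of $H_{n-1}$ is a Schur complement of $H_0$, so it is at least the least eigenvalue of $H_0$. Since $\gamma_n=1$,
\begin{equation*}
\mathbb E\sum_{k=1}^n\gamma_k\le1+e\,(\log n+2p\log\cond B).
\end{equation*}
Substitution into Eq.~\eqref{Vn} proves the theorem.\done

\end{document}
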